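# Advantage Signs Yield Optimal Policies in Polynomial Time: Learning the Decision Boundaries of Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Many policy optimization methods are steered by one bit per state-action pair: whether the action has a positive advantage under the current policy. Published running times for methods that see only these bits either grow polynomially with the horizon $1/(1-\gamma)$ or are superpolynomial in the number of states. We show that the bits suffice to solve every finite discounted MDP with rational data exactly, in expected time polynomial in the size of the MDP. The learner queries randomized stationary policies and never observes a reward, a transition or a value. The proof rests on three ideas. (i) Each advantage sign is a polynomial classifier on the policy space, and one point on its decision boundary gives exact numerical information at all other policies. (ii) A differential identity among the classifiers shows that the information we fail to obtain is not needed. (iii) A linear program converts the rest into a surrogate MDP, in which the policy search is carried out. No genericity, mixing or gap assumption is made.

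## 1 Introduction

The sign of the advantage tells a learner whether to make an action more or less likely. Huang et al. (2024) build their analysis of PPO-Clip on this observation. They read the clipped objective as a hinge loss whose labels are advantage signs, and they use the fact that following the labels improves every state to prove asymptotic optimality in the tabular case. Su et al. (2023) obtain sublinear rates for a method that uses the signs alone. The same feedback drives the variants of policy iteration that look only at which switches are improving. It is also a natural one-bit model of a human trainer, whose approval depends on the learner's current policy (MacGlashan et al. 2017).

An explicitly given MDP is solvable in polynomial time by linear programming. Much less is known when only signs are available, even with two actions per state. Howard's rule needs $O(\frac{n}{1-\gamma}\log\frac1{1-\gamma})$ iterations (Scherrer 2016), a bound exponential in the bit length of $\gamma$, and it can take exponentially many (Zhong and Ye 2026). The best published discount-free running time we know is $\exp(O(\sqrt n))$, for Random-Facet (Kalai 1992; Matoušek, Sharir, and Welzl 1996; Gärtner 2002). Superpolynomial lower bounds hold for whole classes of ranking-based rules (Disser et al. 2026), and for all algorithms in the standard combinatorial abstraction of improving switches (Baligács, Disser, and Mosis 2026). Appendix D discusses these works further. They leave a basic question: *can an optimal policy be found in polynomial time from advantage signs alone?*

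We show that it can. Like Huang et al., we read the signs as labels. We use the labels to learn the classifiers that produce them. Progress is measured by the number of decision boundaries discovered, which is bounded independently of $\gamma$.

**Our Contributions.**

- We give an algorithm that returns an exactly optimal policy in expected time $\mathrm{poly}(n,k,L)$, for every MDP with $n$ states, $k$ actions and $L$-bit data (Theorem 2). To our knowledge, no polynomial running time was known for this feedback, even for $k=2$.
- We show how a single sign change reveals exact ratios of advantages throughout the policy space, up to a common factor (Proposition 2). We also show how to plan when only some of these ratios can be measured (Theorem 1).
- We extend the guarantee to labels that are flipped at random (Corollary 1).

## 2 Preliminaries

**Markov Decision Processes.** An MDP has $n$ states, an action set $\mathcal A$ of size $k$, rewards $r(s,a)$, transitions $P(s'|s,a)$ and a discount factor $\gamma\in(0,1)$. These numbers are fractions whose numerators and denominators have at most $L$ bits. Policies are stationary and may be randomized. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions. A policy is optimal if and only if no action has a positive advantage. An optimal deterministic policy exists, and linear programming finds one when the model is given (Puterman 1994).

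**Sign Feedback.** The learner knows only $n$ and $k$. A query consists of a rational policy $\pi$ and a pair $(s,a)$, and the answer is the bit $\mathbb 1\{A^\pi(s,a)>0\}$. Running time counts bit operations, including those needed to write the queries.

**Systems.** We use a slightly more flexible model in the proofs. A *system* has $N$ nodes. An action is a pair $(r,p)$, consisting of a reward and a nonnegative row vector indexed by the nodes. Its *worth* under a value vector $V$ is $r+pV$. We require a *certificate* $h>0$ such that $ph<h_i$ for every action $(r,p)$ of every node $i$. Dividing the value of node $i$ by $h_i$ turns a system into a discounted MDP with an extra absorbing state.

Suppose each node has one or two actions, and choose one at each node. The *margin* at a two-action node is the worth of the chosen action minus the worth of the other, under the values of that choice. A choice is optimal exactly when no margin is negative. This gives the following fact.

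> **(F)** If no margin vanishes under any choice, then exactly one choice has all margins positive, and exactly one has all margins negative.

Indeed, at an optimal choice all other actions are strictly suboptimal, so that choice is unique. Negating the rewards gives the second statement.

A system is *binary* if every node $i$ has two actions, $(r_{i0},p_{i0})$ and $(r_{i1},p_{i1})$.

**Exact Arithmetic.** A polynomial $f$ has *size* at most $\ell$ if its degree is at most $\ell$ and, for some positive integer $c\le2^\ell$, the coefficients of $cf$ are integers whose absolute values sum to at most $2^\ell$. The determinant of a matrix of rational affine forms has size polynomial in the encoding length of the matrix. We use the following standard facts (Schrijver 1986; von zur Gathen and Gerhard 2013; Schwartz 1980).

- **(E1)** At a rational point $x$ of the unit cube, the bit length of $f(x)$ is polynomial in $\ell$ and the bit length of $x$. Since $f$ is $\ell2^\ell$-Lipschitz on the cube, a nonzero sign persists within a computable distance $2^{-\mathrm{poly}}$ of $x$.
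- **(E2)** A rational with denominator at most $2^\ell$ can be recovered in polynomial time from an interval of length less than $2^{-2\ell-1}$ containing it. Linear systems, linear programs and univariate greatest common divisors over $\mathbb Q$ take polynomial time.
- **(E3)** A nonzero polynomial of degree $\ell$ vanishes with probability at most $\ell/\Theta$ when its arguments are drawn independently and uniformly from sets of size $\Theta$.

**Notations.** We write $\partial_j=\partial/\partial x_j$, and $e_j$ is a unit vector. Equality of rational functions means identical equality. The symbol $[u:v]$ denotes a pair $(u,v)\neq(0,0)$ up to a nonzero factor.

## 3 Advantage Signs as Polynomial Classifiers

**The Classifiers.** In a binary system, let $x\in[0,1]^N$ list the probabilities of action 1. Let $r_x$ and $P_x$ be the mixed rewards and rows, and let $V^x=(I-P_x)^{-1}r_x$. Define

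$$
\Delta_i(x)=r_{i1}-r_{i0}+(p_{i1}-p_{i0})V^x,\qquad d(x)=\det(I-P_x),\qquad D_i=d\,\Delta_i .
$$

The certificate shows that $P_x$ has spectral radius below one, so $d>0$. A *sign query* at $x$ returns $\operatorname{sign}D_i(x)\in\{-1,0,1\}$ for all $i$. Section 5 implements such queries with sign feedback.

Let $J=\{i:D_i\not\equiv0\}$ be the set of *active* nodes. For $i,j\in J$, put $G_{ij}=\partial_jD_i/D_i$.

**Proposition 1 (Structure of the Classifiers).** *Each $D_i$ is a polynomial of size polynomial in the encoding length of the system. It is affine in each variable and does not depend on $x_i$. For all $i,j,l\in J$,*

$$
\partial_lG_{ij}=-(G_{ij}-G_{lj})(G_{il}-G_{jl}).\tag{1}
$$

**From Labels to Numbers.** Near a sign change, bisection locates the decision boundary exactly. The location is a rational function of the other coordinates, so local measurements determine it everywhere.

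**Proposition 2 (Extrapolation).** *Let $f,g$ be unknown polynomials of size at most a known $\ell$, and let $X$ be a convex subset of a unit cube. Suppose we can test whether $(1-\xi)f(x)+\xi g(x)>0$, for rational $x\in X$ and $\xi\in[0,1]$. Suppose we hold a rational $x^\circ\in X$ with $f(x^\circ)g(x^\circ)<0$. Then, at any rational $x\in X$ where $f$ and $g$ do not both vanish, we can compute $[f(x):g(x)]$ in time polynomial in $\ell$ and the bit lengths of $x^\circ$ and $x$.*

Both propositions are proved in Appendix A.

## 4 Binary Systems

### 4.1 Corners, Modules and Records

**Corners.** To remove accidental ties, we replace the actions at node $i$ by two random mixtures. These play action 1 with probabilities $\alpha_i^0$ and $\alpha_i^1$ in $(0,1)$, very close to $0$ and $1$ respectively. A *corner* $\sigma\in\{0,1\}^N$ stands for the point $x(\sigma)=(\alpha_i^{\sigma_i})_i$. Its margins are

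$$
m_i(\sigma)=(\alpha_i^{\sigma_i}-\alpha_i^{1-\sigma_i})\,\Delta_i(x(\sigma)).
$$

With high probability, no margin at an active node vanishes (Lemma 2). We keep $\sigma_i=0$ at inactive nodes. Let $\sigma^j$ be $\sigma$ with bit $j$ flipped. For distinct $i,j\in J$,

$$
\rho_{ij}(\sigma):=\frac{D_i(x(\sigma^j))}{D_i(x(\sigma))}=1+(\alpha_j^{1-\sigma_j}-\alpha_j^{\sigma_j})\,G_{ij}(x(\sigma)),
\qquad
\frac{m_i(\sigma^j)}{m_i(\sigma)}=\rho_{ij}(\sigma)\frac{d(x(\sigma))}{d(x(\sigma^j))}.\tag{2}
$$

**Modules.** A nonempty set $S\subseteq J$ is a *module* if $G_{ij}=G_{i'j}$ for all $i,i'\in S$ and $j\in J\setminus S$. Singletons are modules, and so is $J$. By (2), flipping a bit outside a module multiplies all its margins by the same number.

A *pole* of a module is an assignment of its bits under which its margins all have the same sign. Lemma 3 shows that a module has exactly two poles. It also shows how to *glue* the poles of two intersecting modules into the poles of their union.

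**Records.** Suppose we see $D_i$ change sign between corners $\sigma$ and $\sigma^j$. Let $F$ be the irreducible factor of $D_i$ over $\mathbb Q$ that contains $x_j$. The *record* of this crossing consists of the crossing point and the sets

$$
Z=\{i'\in J: F\text{ divides }D_{i'}\},\qquad T=\{l\in J: x_l\text{ occurs in }F\}.
$$

Lemma 4 computes these sets without computing $F$. It also shows that $Z$ is a module, and that $\rho_{i'l}$ can be evaluated at every corner for all $(i',l)\in Z\times T$. Let $\mathcal K$ be the union of the sets $Z\times T$ recorded so far.

### 4.2 Boundary-Learning Policy Search

For distinct $i,i'\in J$, let $\operatorname{hull}(i,i')$ be the intersection of $J$ with all recorded sets $Z$ that contain both nodes. Given a hull $S$, join two of its nodes when their hull differs from $S$. The connected components of this graph are the *blocks* of $S$.

For distinct blocks, draw an arc $B\to B'$ if $\mathcal K$ meets $B\times B'$. A *cluster* is the union of the blocks in a strongly connected component of this digraph.

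**Algorithm 1: Boundary-Learning Policy Search**

1. Draw the $\alpha_i^b$ and find $J$ by querying one corner. If $J$ is empty, return $0$. Start with no records.
2. For each hull $S$, in order of increasing size:
   - (a) Compute the poles of its blocks by gluing. If $S$ is a single block, move to the next hull.
   - (b) Order the clusters so that no arc leads from an earlier cluster to a later one.
   - (c) For each sign $\varepsilon\in\{+,-\}$, start at $\sigma=0$ and sweep through the clusters. At cluster $C$, reset $\sigma_C$ so that all margins in $C$ have sign $\varepsilon$.
   - (d) If all margins in $S$ have sign $\varepsilon$ at the end of a sweep, store $\sigma_S$ as a pole. Otherwise find a crossing with $(i,j)\notin\mathcal K$, record it, and restart Step 2.
3. Obtain the poles of $J$ by gluing, and return the one with positive margins.

### 4.3 Polynomial-Time Guarantee for Binary Systems

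**Theorem 1 (Binary Systems).** *Consider a binary system with $N$ nodes whose data have at most $L$ bits, with $L$ known. For any $\beta\in(0,1)$, Algorithm 1 can be implemented with sign queries in time $\mathrm{poly}(N,L,\log(1/\beta))$. It returns an optimal choice of actions with probability at least $1-\beta$.*

Appendix B contains the proof, which has three parts.

(i) *Failures are informative.* A sweep fails only if a later cluster changes a sign in an earlier one. This reveals a new pair for $\mathcal K$, so there are at most $N^2$ restarts.

(ii) *Unmeasured ratios cancel.* Identity (1) implies that, inside a cluster, a flipped bit either has a measurable effect on all the other blocks or has the same effect on all of them.

(iii) *Ratios define a surrogate.* Each block behaves like a single node whose actions are its poles. From the measured ratios, a linear program builds an explicit system whose best and worst choices include the assignment needed in Step 2(c).

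## 5 General MDPs

We reduce an MDP to a binary system by splitting each state into a chain of binary choices. The difficulty is that the chain compares an action with a mixture of other actions, which sign feedback does not directly provide.

### 5.1 Witnessed Action Sets

Fix a state $s$ and the policy $\pi_{-s}$ at the other states. Solving the Bellman equations at those states gives

$$
A^\pi(s,a)=u_a-\kappa_aV^\pi(s),
$$

where $u_a$ and $\kappa_a\ge1-\gamma$ depend only on $\pi_{-s}$. Call $\nu_a=u_a/\kappa_a$ the *index* of $a$.

Let $\delta>0$ be the determinant of $I-\gamma P_\pi$ with row and column $s$ deleted, and put $\omega_{ab}=\delta^2(u_a\kappa_b-u_b\kappa_a)$. By Cramer's rule, $\omega_{ab}$ is a polynomial in $\pi_{-s}$ of size $\mathrm{poly}(n,k,L)$. It has the sign of $\nu_a-\nu_b$. Since $\sum_b\pi(b|s)A^\pi(s,b)=0$,

$$
A^\pi(s,a)=\frac{\sum_b\pi(b|s)\,\omega_{ab}}{\delta^2\sum_b\pi(b|s)\,\kappa_b}.\tag{3}
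$$

Playing $b$ deterministically at $s$ therefore tests whether $\omega_{ab}>0$. As $\omega_{ba}=-\omega_{ab}$, two queries give the sign of $\omega_{ab}$.

A policy is *regular* if, at every state, each $\omega_{ab}$ that is nonzero at some policy is nonzero at this one. A set $\mathcal A_s\subseteq\mathcal A$ is *witnessed* if two conditions hold:

- For distinct $a,b\in\mathcal A_s$, the polynomial $\omega_{ab}$ is nonzero at some policy.
- For each $a\in\mathcal A_s$, we hold a regular rational policy, its *witness*, at which $a$ has a largest index in $\mathcal A$.

**Proposition 3 (Advantage Directions).** *Let $\mathcal A_s$ be witnessed, and let $\pi$ be a rational policy with $\pi(\cdot|s)$ supported on $\mathcal A_s$. Sign feedback suffices to compute $(A^\pi(s,a))_{a\in\mathcal A_s}$ up to a positive factor. Given $L$, this takes time polynomial in $n$, $k$, $L$ and the bit lengths of $\pi$ and the witnesses.*

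### 5.2 Polynomial-Time Guarantee for General MDPs

To *perturb* a deterministic policy, give each unchosen action an independent, tiny random probability.

**Algorithm 2: Policy Optimization from Sign Feedback**

1. Perturb an arbitrary deterministic policy. For each $s$, let $\mathcal A_s$ contain one action of largest index at the perturbed policy, which is its witness.
2. Use Algorithm 1 and Proposition 3 to find an optimal deterministic policy $\pi$ of the MDP restricted to the sets $\mathcal A_s$.
3. If no action in the full MDP has a positive advantage under $\pi$, return $\pi$.
4. Otherwise choose a state $s$ with such an action, and perturb $\pi$. Add to $\mathcal A_s$ an action of largest index at the perturbed policy, which is its witness. Go to Step 2.

**Theorem 2 (Optimal Policies from Advantage Signs).** *There is a randomized algorithm with the following guarantee. Given only $n$, $k$ and sign feedback for an MDP with $L$-bit data, it returns an optimal deterministic policy with probability one, in expected time $\mathrm{poly}(n,k,L)$.*

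**Corollary 1 (Noisy Labels).** *Suppose each answer is flipped independently with probability at most $\frac12-\eta$, for a known $\eta>0$. Then an optimal policy can be found with probability at least $1-\beta$, in time $\mathrm{poly}(n,k,L,1/\eta,\log(1/\beta))$.*

The proofs are in Appendix C.

### 5.3 Understanding What the Signs Reveal

**The Model Is Not Identified.** Suppose there are two actions and the transitions do not depend on them. The feedback then reveals only which reward is larger at each state, so one cannot in general learn the MDP and then plan. Algorithm 1 obtains numerical information only after a sign change obstructs a sweep, and that sign change is what makes the measurement possible.

**The Role of the Horizon.** Analyses based on policy improvement count reductions of the value gap, which may be as small as a $1-\gamma$ fraction. Here the number of restarts is bounded by the number of pairs of nodes. The discount factor affects only the precision of the queries and the arithmetic.

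**The Role of Randomized Policies.** The lower bounds in Section 1 concern methods that evaluate deterministic policies. Such a method can see a sign change between two neighboring policies. Mixing the two locates the change exactly, which is the information Proposition 2 uses.

## 6 Concluding Remarks

Advantage signs suffice to solve discounted MDPs in polynomial time. The result has three limitations. (i) Like general linear programming algorithms, the method is weakly polynomial. (ii) It queries randomized policies of high precision, and these need not improve monotonically, so it does not give a polynomial switching rule for policy iteration. (iii) It tolerates independent label noise, but we give no guarantee under systematic errors on small advantages. It is a complexity result, and we have not evaluated it empirically. A polynomial-time method that tolerates such systematic errors is a natural next goal.

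# Appendix

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The Schur complement formula gives

$$
D_i(x)=\det\begin{pmatrix}I-P_x&-r_x\\ p_{i1}-p_{i0}&r_{i1}-r_{i0}\end{pmatrix}.
$$

The variable $x_j$ occurs only in row $j$, and it occurs affinely. Adding $x_i$ times the last row to row $i$ removes $x_i$. This proves everything except (1).

Let $H_{ij}=(p_{i1}-p_{i0})(I-P_x)^{-1}e_j$. Since $\partial_jP_x=e_j(p_{j1}-p_{j0})$, differentiation gives $\partial_jV^x=(I-P_x)^{-1}e_j\Delta_j$ and

$$
\partial_j\Delta_i=H_{ij}\Delta_j,\qquad \partial_lH_{ij}=H_{il}H_{lj},\qquad \partial_jd=-H_{jj}\,d .
$$

For active nodes, put $\Gamma_{ij}=H_{ij}\Delta_j/\Delta_i$. Then $G_{ij}=\Gamma_{ij}-\Gamma_{jj}$, and

$$
\partial_l\Gamma_{ij}=\Gamma_{il}\Gamma_{lj}+\Gamma_{ij}\Gamma_{jl}-\Gamma_{ij}\Gamma_{il},\qquad \partial_l\Gamma_{jj}=\Gamma_{jl}\Gamma_{lj}.
$$

Subtracting yields $\partial_lG_{ij}=-(\Gamma_{ij}-\Gamma_{lj})(\Gamma_{il}-\Gamma_{jl})$, which is (1). ∎

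**Lemma 1 (Rational Interpolation).** *Let $f,g\in\mathbb Q[\tau]$ have degree at most $\ell$. Given $[f:g]$ at $2\ell+1$ distinct rational points, we can compute it in polynomial time at any rational point where $f$ and $g$ do not both vanish.*

*Proof.* Find a nonzero pair $(\hat f,\hat g)$ of degree at most $\ell$ that satisfies $\hat fg=f\hat g$ at the given points. These are linear equations with known coefficients, and $(f,g)$ solves them. The polynomial $\hat fg-f\hat g$ has degree at most $2\ell$, so it vanishes identically. After dividing $\hat f$ and $\hat g$ by their greatest common divisor, we have $(f,g)=c\cdot(\hat f,\hat g)$ for a polynomial $c$. At the target point $c\ne0$, so the two ratios agree. ∎

**Proof of Proposition 2.** Restrict $f$ and $g$ to the segment $x^\circ+\tau(x-x^\circ)$. By (E1), their signs are constant for $0\le\tau\le\tau_0$, where $\tau_0=2^{-\mathrm{poly}}$ is computable. Take $2\ell+1$ equally spaced points in this interval.

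At each point, the answer to the test changes at $\xi=f/(f-g)\in(0,1)$. This number has polynomial bit length, so bisection and (E2) recover it. It determines $[f:g]=[\xi:\xi-1]$. Lemma 1 then gives the ratio at $\tau=1$. ∎

## B Proof of Theorem 1

### B.1 Supporting Lemmas

**Lemma 2 (Generic Corners).** *The $\alpha_i^b$ can be drawn with $\mathrm{poly}(N,L,\log(1/\beta))$ bits so that the following hold.*

*(a) For every $\sigma\in\{0,1\}^N$, if $D_i(\sigma)\neq0$, then $D_i(x(\sigma))$ has the same sign.*

*(b) With probability at least $1-\beta$, every nonzero polynomial among*

$$
D_i,\qquad E_{ii'j}=D_{i'}\partial_jD_i-D_i\partial_jD_{i'},\qquad E'_{ijl}=D_i\,\partial_j\partial_lD_i-\partial_jD_i\,\partial_lD_i
$$

*is nonzero at every point $x(\sigma)$.*

*Proof.* By (E1), part (a) holds when all $|\alpha_i^b-b|$ are at most a computable $\epsilon_0=2^{-\mathrm{poly}}<1/2$. Draw these distances independently from $\Theta$ equally spaced points in $(0,\epsilon_0]$. There are at most $3N^3$ polynomials, each of degree at most $2N$, and there are $2^N$ corners. By (E3), it suffices to take $\Theta\ge6N^42^N/\beta$. ∎

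We assume the event in (b) from now on. In particular, one query identifies $J$, and no margin at an active node vanishes.

**Lemma 3 (Modules and Poles).** *Whether the margins of a module $S$ all have the same sign depends only on $\sigma_S$, and $S$ has exactly two poles. If modules $S$ and $S'$ intersect, then $S\cap S'$ and $S\cup S'$ are modules. Given the poles of $S$ and $S'$, four queries suffice to find those of $S\cup S'$.*

*Proof.* By (2), flipping a bit in $J\setminus S$ multiplies the margins in $S$ by a common nonzero number. This proves the first claim. Fixing the outside bits and applying (F) shows that there are exactly two poles.

A node $j$ outside $S\cap S'$ lies outside one of the two modules, so $G_{ij}$ is the same for all $i\in S\cap S'$. If $j$ lies outside $S\cup S'$, then $G_{ij}$ is the same throughout each module, and a shared node links the two.

Finally, a pole of $S\cup S'$ restricts to a pole of each module. This leaves at most four candidates, and we query each. ∎

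**Lemma 4 (Learning a Boundary).** *Suppose $D_i$ has opposite signs at $x(\sigma)$ and $x(\sigma^j)$, and let $F,Z,T$ be as in Section 4.1.*

*(a) For every $(i',l)\in Z\times T$, we have $l\notin Z$, $G_{i'l}=\partial_lF/F$ and $Z=\{i''\in J:G_{i''l}=G_{i'l}\}$.*

*(b) The set $Z$ is a module.*

*(c) In polynomial time we can compute $Z$ and $T$, and we can evaluate $\rho_{i'l}$ at any corner for any $(i',l)\in Z\times T$.*

*Proof.* (a) Since $D_l$ does not contain $x_l$, we have $l\notin Z$. Since $D_{i'}$ is affine in $x_l$, the cofactor $D_{i'}/F$ does not contain $x_l$. Hence $G_{i'l}=\partial_lF/F$. Conversely, if $G_{i''l}=\partial_lF/F$, then $F$ divides $D_{i''}\partial_lF$. As $F$ is irreducible and $\partial_lF$ is nonzero of lower degree, $F$ divides $D_{i''}$.

(b) Let $i'\in Z$ and $l\in J\setminus Z$. Differentiating $G_{ij}=G_{i'j}$ with respect to $x_l$ and using (1) gives

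$$
(G_{ij}-G_{lj})(G_{il}-G_{i'l})=0.
$$

The first factor is nonzero by (a), so $G_{il}=G_{i'l}$.

(c) Bisection and (E2) find the point $x^\circ$ between $x(\sigma)$ and $x(\sigma^j)$ at which $D_i=0$. It lies in the open cube, and $\partial_jD_i(x^\circ)\ne0$. Direct differentiation shows that $E_{ii'j}$ and $E'_{ijl}$ do not depend on $x_j$. By Lemma 2, each vanishes at $x^\circ$ only if it vanishes identically.

We have $E_{ii'j}=D_iD_{i'}(G_{ij}-G_{i'j})$, and its value at $x^\circ$ is $D_{i'}(x^\circ)\,\partial_jD_i(x^\circ)$. Thus $Z=\{i'\in J:D_{i'}(x^\circ)=0\}$, which one query reveals.

Next, $E'_{ijl}=D_i^2\,\partial_l(\partial_jF/F)$. This is zero for $l\in J\setminus T$. It is nonzero for $l\in T$, because $F$ does not divide $\partial_jF\,\partial_lF$. Its value at $x^\circ$ is $-\partial_jD_i(x^\circ)\,\partial_lD_i(x^\circ)$. Thus $T=\{l\in J:\partial_lD_i(x^\circ)\neq0\}$. We test each $l$ by querying $x^\circ$ with its $l$-th coordinate set to zero.

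For $l\in T$, the polynomials $D_i|_{x_l=0}$ and $D_i|_{x_l=1}$ therefore have opposite signs at $x^\circ$. They do not both vanish at any corner. Proposition 2 gives their ratio there, and hence $\rho_{il}$. By (a) and (2), $\rho_{i'l}=\rho_{il}$ for all $i'\in Z$. ∎

Part (a) implies two closure properties for every pair $(i,j)\in\mathcal K$.

- **(K1)** The set $Z=\{i'\in J:G_{i'j}=G_{ij}\}$ is recorded, omits $j$, and satisfies $Z\times\{j\}\subseteq\mathcal K$.
- **(K2)** If $l\in J$ and $\partial_lG_{ij}\ne0$, then $(i,l)\in\mathcal K$.

**Lemma 5 (Elimination).** *In a system with certificate $h$, fix one action at each node of a set $B$. The Bellman equations on $B$ are equivalent to $V_B=c+MV_{-B}$, where $M\ge0$ and $Mh_{-B}<h_B$. Substituting this expression gives a system on the remaining nodes, with the same values and margins.*

*Proof.* We have $P_{B,-B}h_{-B}<(I-P_{BB})h_B$ and $(I-P_{BB})^{-1}=\sum_{t\ge0}P_{BB}^t\ge I$. So $M=(I-P_{BB})^{-1}P_{B,-B}$ has the stated properties. The substituted rows are nonnegative and have certificate $h_{-B}$. Substitution does not change the worth of any remaining action. ∎

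**Lemma 6 (A Module Acts as One Node).** *Let $C$ be a union of $q\ge2$ disjoint modules, and fix the bits outside $C$. In each module $B$, choose a node $i_B$ and number the poles $0$ and $1$. For $z\in\{0,1\}^q$, let $\sigma[z]$ be the corner that uses pole $z_B$ in each $B$. There are constants $\theta_{B,b}>0$ and a binary system with one node per module whose margins are*

$$
\bar m_B(z)=\theta_{B,z_B}\,m_{i_B}(\sigma[z]).
$$

*Proof.* Use the mixed actions defined by the $\alpha_i^b$, and eliminate all nodes outside $C$. Fix a module $B$, and let $U$ denote an arbitrary value vector on $C\setminus B$. By Lemma 5, pole $b$ gives values $\Phi^b(U)=c^b+M^bU$ on $B$, with $M^b\ge0$ and $M^bh_{-B}<h_B$. Let $\mu^b(U)\in\mathbb R^B$ list the margins of pole $b$, computed under the values $(\Phi^b(U),U)$. It is affine in $U$.

*Step 1: the margins lie on a line.* Suppose $U$ comes from a corner that uses pole $b$ in $B$. By (2), $\mu^b(U)$ is then a multiple of one fixed vector $v^b>0$.

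These vectors $U$ affinely span $\mathbb R^{C\setminus B}$. To see this, eliminate $B$ with pole $b$ fixed, and let $P'$ be the matrix of one choice in the resulting system. Switching node $j$ changes the values by a nonzero multiple of $(I-P')^{-1}e_j$, because margins never vanish. These directions form a basis.

Consequently, $\mu^b(U)=\lambda^b(U)\,v^b$ for all $U$, where $\lambda^b$ is a scalar affine function.

*Step 2: the two poles differ in rank one.* Let $P^1_{BB}$ be the matrix of pole 1 on $B$. Let $\Pi$ be the diagonal projection onto the nodes at which the poles differ. Subtracting the two sets of Bellman equations gives

$$
\Phi^0-\Phi^1=(I-P^1_{BB})^{-1}\Pi\mu^0=\lambda^0g,
$$

where $g\ge0$ and $g\ne0$. Symmetrically, $\Phi^1-\Phi^0=\lambda^1g'$ with $g'\ge0$ and $g'\ne0$. Summing coordinates shows that $\lambda^1$ is a negative multiple of $\lambda^0$.

*Step 3: a node for the module.* Write $\lambda^0(U)=\lambda_*+\lambda_+U-\lambda_-U$, where $\lambda_+$ and $\lambda_-$ are nonnegative rows with disjoint supports. Put $\psi^0(U)=\lambda_*+\lambda_+U$ and $\psi^1(U)=\lambda_-U$. By Step 2,

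$$
\Phi^*:=\Phi^0-g\psi^0=\Phi^1-g\psi^1 .
$$

Each column of the linear part $M^*$ of $\Phi^*$ is a column of $M^0$ or of $M^1$, so $M^*\ge0$.

Add a node $\zeta_B$ whose two actions have worths $\psi^0(U)$ and $\psi^1(U)$. Replace the actions on $B$ by the single rule $V_B=\Phi^*(U)+gV_{\zeta_B}$. Extend the certificate by

$$
h_{\zeta_B}=\max\{\lambda_+h_{-B},\lambda_-h_{-B}\}+\epsilon .
$$

Then $M^*h_{-B}+gh_{\zeta_B}=M^bh_{-B}+\epsilon g$ for some $b$. This is less than $h_B$ for small $\epsilon>0$, so the certificate remains valid.

Make this replacement in all modules at once. Under the choice $z$, the values on $C$ satisfy the same equations as under $\sigma[z]$. The margin at $\zeta_B$ is $\lambda^0(U)$ if $z_B=0$, and $-\lambda^0(U)$ if $z_B=1$. In either case it is a fixed positive multiple of $\lambda^{z_B}(U)$, and hence of $m_{i_B}(\sigma[z])$. Eliminating $C$ finishes the proof. ∎

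**Lemma 7 (Surrogate System).** *Consider an unknown binary system on $q$ nodes whose margins $\bar m_i(z)$ never vanish. Suppose we know their signs at $z=0,e_1,\dots,e_q$. Suppose we also know rational numbers*

$$
R_{ij}=c_j\,\bigl|\bar m_i(e_j)/\bar m_i(0)\bigr|\qquad(i\ne j),
$$

*where the $c_j>0$ are unknown. Then we can compute, in polynomial time, the two choices whose margins all have the same sign.*

*Proof.* Define $w(t,V)\in\mathbb R^{2q}$ by $w(t,V)_{ib}=V_i-p_{ib}V-t\,r_{ib}$. Call the image $W$ of this linear map the *slack space*. It has dimension at most $q+1$.

The vector $Y(z)=w(1,V^z)$ equals $0$ at $(i,z_i)$ and $\bar m_i(z)$ at $(i,1-z_i)$. Any element of $W$ that vanishes at every $(i,z_i)$ has $V=tV^z$, so it is a multiple of $Y(z)$.

*Step 1: recover $W$ up to scaling.* Let $\Lambda$ be the positive diagonal matrix with entry $1/|\bar m_i(0)|$ at $(i,1)$ and entry $1/(c_i|\bar m_i(e_i)|)$ at $(i,0)$. The vectors $y^0=\Lambda Y(0)$ and $y^j=c_j\Lambda Y(e_j)$ are known, since their nonzero entries are

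$$
y^0_{i1}=\operatorname{sign}\bar m_i(0),\qquad y^j_{j0}=\operatorname{sign}\bar m_j(e_j),\qquad y^j_{i1}=R_{ij}\operatorname{sign}\bar m_i(e_j)\quad(i\ne j).
$$

Only $y^j$ is nonzero at $(j,0)$, and $y^0\neq0$. So these $q+1$ vectors are independent and form a basis of $\Lambda W$.

*Step 2: find transition rows.* Use linear programming to find $w^1,\dots,w^q\in\Lambda W$ with

$$
w^j_{ib}\le0\quad(i\ne j),\qquad \sum_jw^j_{ib}\ge1\quad\text{for all }i,b.
$$

The program is feasible, because a large common multiple of the vectors $\Lambda w(0,h_je_j)$ satisfies it. Any solution has $w^i_{ib}\geq1$. Define

$$
\hat p_{ib}(j)=-w^j_{ib}/w^i_{ib}\quad(j\ne i),\qquad \hat p_{ib}(i)=0,\qquad \hat r_{ib}=-y^0_{ib}/w^i_{ib}.
$$

The rows $\hat p_{ib}$ are nonnegative and sum to less than one, so these data form an explicit binary system.

*Step 3: compare the systems.* The matrix $(w^j_{i0})_{i,j}$ is strictly diagonally dominant, while $y^0\ne0$ vanishes at every $(i,0)$. Hence $y^0,w^1,\dots,w^q$ is a basis of $\Lambda W$. The slack map of the surrogate is therefore injective, and its image is $\Lambda'W$ for a positive diagonal matrix $\Lambda'$.

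It follows that the surrogate's slack vector at $z$ is a nonzero multiple of $\Lambda'Y(z)$. So its margins never vanish, and they all have the same sign exactly when the true margins do. By (F), the required choices are the best and the worst choices of the surrogate. Two more linear programs compute them. ∎

**Lemma 8 (Solving a Cluster).** *Let $S$ be a hull whose blocks are modules with known poles, and let $C$ be one of its clusters. For any bits outside $C$ and either sign $\varepsilon$, we can find in polynomial time the assignment of $C$ whose margins all have sign $\varepsilon$.*

*Proof.* The assignment exists by (F), and it restricts to a pole of each block. If $C$ is one block, we query its two poles. Assume that $C$ has at least two blocks.

For a block $B$ and a node $l\in S\setminus B$, write $G_{Bl}$ for the function $G_{il}$ shared by all $i\in B$. Say that $l$ is *known to* $B$ if $(i,l)\in\mathcal K$ for some $i\in B$. By (K1), this then holds for all $i\in B$.

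*Claim. If $B\to B'$ and $l\in S\setminus(B\cup B')$, then $l$ is known to $B$ or $G_{Bl}=G_{B'l}$.*

Choose $(i,j)\in\mathcal K\cap(B\times B')$, and let $Z$ be the recorded set in (K1). If $l\in Z$, then $\operatorname{hull}(i,l)\subseteq Z$ omits $j$ and so differs from $S$. That would put $l$ in the block $B$. Hence $l\notin Z$, which means $G_{ij}\neq G_{lj}$. If also $G_{il}\ne G_{jl}$, then (1) gives $\partial_lG_{ij}\ne0$, and (K2) gives $(i,l)\in\mathcal K$. This proves the claim.

The claim and (K1) show that if $B\to B'$, then every node of $S\setminus(B\cup B')$ known to $B'$ is known to $B$. In particular, $B\to B'\to B''$ with $B''\ne B$ implies $B\to B''$. Shortening paths, we see that any two blocks of $C$ are joined by arcs in both directions. So for each block $B'\subset C$ and each $l\in B'$, one of two cases holds:

1. The node $l$ is known to every other block of $C$.
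2. It is known to none of them, and $G_{Bl}$ is the same for all of them.

Now use the notation of Lemma 6. Walk from $\sigma[0]$ to $\sigma[e_{B'}]$ by flipping the bits of $B'$ one at a time. For each block $B\ne B'$ of $C$, let $R_{BB'}$ be the product of $|\rho_{i_Bl}|$ over the steps of the walk that fall in case 1. Lemma 4 computes this product.

By (2), the steps in case 2 and the ratios of $d$ contribute factors that do not depend on $B$. The constant $\theta_{B,0}$ cancels in the ratio of margins. Hence

$$
R_{BB'}=c_{B'}\,\bigl|\bar m_B(e_{B'})/\bar m_B(0)\bigr|
$$

for some $c_{B'}>0$. Sign queries supply the signs that Lemma 7 needs. That lemma returns two assignments, and a further query identifies the one with sign $\varepsilon$. ∎

### B.2 Proof of Theorem 1

*Hulls and blocks.* Every hull is a module by Lemmas 3 and 4. By definition, a hull contains the hull of any two of its nodes. Within a hull $S$, each smaller hull therefore lies in a single block. So a block is either a singleton or a connected union of smaller hulls. These were processed earlier, and Lemma 3 shows that the block is a module whose poles we can compute. This justifies Step 2(a), and Lemma 8 implements Step 2(c).

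*Sweeps.* If both sweeps succeed, they produce the two poles of $S$, since they use the same outside bits.

Suppose a sweep ends with the wrong sign at a node $i$ of a cluster $C$. The sign was right just after $C$ was processed, and only bits of later clusters changed afterwards. Walk between these two corners one bit at a time, querying at each step. Some flip of a node $j$ in a later cluster changes the sign of $D_i$. By the order of the clusters, $(i,j)\notin\mathcal K$. Recording the crossing adds this pair to $\mathcal K$, so there are at most $N^2$ restarts.

*Output.* The set $J$ is a singleton or a connected union of hulls, so Step 3 finds its poles. The returned corner satisfies $(2\sigma_i-1)D_i(x(\sigma))>0$ for all $i\in J$. By Lemma 2(a), $(2\sigma_i-1)D_i(\sigma)\ge0$ on $J$. At inactive nodes $D_i\equiv0$. Thus $\sigma$ has no negative margin in the original system, and it is optimal.

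*Running time.* Each pass handles at most $N^2$ hulls, with polynomially many queries, extrapolations and linear programs. Every crossing lies between two of the corners fixed in Step 1, and every extrapolation targets such a corner. Bit lengths therefore do not grow across restarts. If the event of Lemma 2(b) fails, we stop the algorithm at the same polynomial time bound. ∎

## C Proofs for General MDPs

### C.1 Proof of Proposition 3

By (3), it suffices to compute the matrix $(\omega_{ab})_{a,b\in\mathcal A_s}$ at $\pi_{-s}$ up to a positive factor. Queries give the signs of its entries. This suffices if $|\mathcal A_s|\le2$ or if the matrix is zero, so assume otherwise.

*Case 1: no off-diagonal entry vanishes at $\pi_{-s}$.* Take any three actions in $\mathcal A_s$. At each of their witnesses, the three indices are distinct by regularity. An action is not the median at its own witness, so at least two of the three actions occur as a median.

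If $a$ is the median of $\{a,b,c\}$ at a witness, then $\omega_{ab}\omega_{ac}<0$ there. By (3), mixing $b$ and $c$ at $s$ tests whether $(1-\xi)\omega_{ab}+\xi\omega_{ac}>0$. Proposition 2 thus computes $\omega_{ab}/\omega_{ac}$ at $\pi_{-s}$.

Two such ratios determine the three entries of the triple up to a common factor. Any two pairs of actions are linked by a chain of triples, so we obtain the whole matrix up to a factor. The known signs fix the sign of that factor.

*Case 2: some off-diagonal entry vanishes.* Consider the segment from $\pi_{-s}$ to any witness for $\mathcal A_s$. On it, each off-diagonal entry is a nonzero univariate polynomial of degree at most $2n$. Among $nk^2+4n+1$ equally spaced points, at least $4n+1$ therefore have no vanishing off-diagonal entry, and queries identify them.

Apply Case 1 at those points. Choose $c,c'$ with $\omega_{cc'}(\pi_{-s})\ne0$. Lemma 1 gives $[\omega_{ab}:\omega_{cc'}]$ at $\pi_{-s}$ for all $a,b$. ∎

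### C.2 Proof of Theorem 2

First suppose that an upper bound on $L$ is known.

*Solving a restricted MDP.* Write $\mathcal A_s=\{a_1,\dots,a_{q_s}\}$, and create nodes $(s,1),\dots,(s,q_s)$.

- Action 1 at $(s,j)$ has reward $r(s,a_j)$ and weight $\gamma P(s'|s,a_j)$ on each node $(s',q_{s'})$.
- For $j\ge2$, action 0 has reward zero and weight one on $(s,j-1)$.
- For $j=1$, action 0 is a copy of action 1.

This is a binary system with certificate $h_{(s,j)}=\gamma+(1-\gamma)j/q_s$. A point $x$ defines distributions

$$
\chi_{s,1}=e_{a_1},\qquad \chi_{s,j}=x_{(s,j)}e_{a_j}+(1-x_{(s,j)})\chi_{s,j-1},
$$

and a policy $\pi(\cdot|s)=\chi_{s,q_s}$. The value of node $(s,j)$ is $\langle\chi_{s,j},Q^\pi(s,\cdot)\rangle$. Hence $\Delta_{(s,1)}=0$ and

$$
\Delta_{(s,j)}=\langle e_{a_j}-\chi_{s,j-1},A^\pi(s,\cdot)\rangle\qquad(j\ge2).
$$

If the sets $\mathcal A_s$ are witnessed, Proposition 3 therefore answers every sign query in polynomial time, and Theorem 1 applies. An optimal choice in the system satisfies $V^\pi(s)=\max_{a\in\mathcal A_s}Q^\pi(s,a)$ for all $s$. So it is an optimal policy of the restricted MDP.

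*The sets stay witnessed.* In a perturbation, draw the small probabilities from a fine grid in $(0,2^{-\mathrm{poly}}]$. By (E1), the interval can be made so short that all nonzero $\omega_{ab}$ keep their signs. These probabilities are free affine coordinates on the policy space. By (E3), polynomially many bits make the result regular with probability at least $1-1/(4nk)$. The initial singletons are then witnessed.

In Step 4, restricted optimality gives $\nu_b\le\nu_{\pi(s)}$ for all $b\in\mathcal A_s$. An action with positive advantage has index above $\nu_{\pi(s)}$, and so above every such $\nu_b$. These strict inequalities survive the perturbation. The added action $a$ therefore has $\omega_{ab}>0$ at its witness, for all $b\in\mathcal A_s$. It is new, and the enlarged set is witnessed.

*Termination.* There are at most $nk$ perturbations and at most $nk$ calls to Algorithm 1. Use $\beta=1/(4nk)$ in each call. Every witness is a perturbation of a deterministic policy, so bit lengths do not accumulate. Thus, with probability at least $1/2$, Algorithm 2 returns within a fixed polynomial time bound $p(n,k,L)$.

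*Unknown $L$.* Run Algorithm 2 with guesses $\hat L=1,2,\dots$, using fresh randomness and stopping each run after $p(n,k,\hat L)$ steps. Step 3 checks optimality directly, so any returned policy is optimal. Each run with $\hat L\ge L$ succeeds with probability at least $1/2$. The expected time is therefore at most

$$
\sum_{\hat L\ge1}p(n,k,\hat L)\,2^{-\max\{0,\hat L-L\}}=\mathrm{poly}(n,k,L).\qquad∎
$$

### C.3 Proof of Corollary 1

Repeat the $t$-th query $O(\eta^{-2}\log(4t^2/\beta))$ times and take the majority. By Hoeffding's inequality, this majority is wrong with probability at most $\beta/(4t^2)$. With probability at least $1-\beta/2$, the run therefore coincides with a noiseless one. With probability at least $1-\beta/2$, the noiseless run ends by the guess $\hat L=L+\lceil\log_2(2/\beta)\rceil$. ∎

## D Supplementary Related Works

**Sign-Based Policy Optimization.** Our question is motivated by the treatment of advantage signs as classification labels by Huang et al. (2024). They also separate the policy search from the representation of the policy, whereas we separate it from the acquisition of labels. The closest earlier algorithm in our feedback model is that of Su et al. (2023), which also evaluates randomized policies. Both works analyze local improvement steps, and neither gives a running time polynomial in $\log\frac1{1-\gamma}$.

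**Policy Iteration and Unique Sink Orientations.** At deterministic policies, the signs of a nondegenerate two-action MDP form an acyclic unique sink orientation of a cube. For arbitrary orientations of this kind, Baligács, Disser, and Mosis (2026) prove an $n^{\Omega(\log n)}$ query lower bound. Gao, Gärtner, and Lamperski (2020) and Weber and Widmer (2022) ask whether algorithms can exploit the algebraic origin of the orientations that arise in applications. This is the closest previously posed question that we know. It concerns vertex queries, and we do not address that version, since our algorithm also queries the interior of the cube. Foniok et al. (2014) use the description of edge directions as signs of determinants to count such orientations.

**Borrowed Techniques.** Locating a decision boundary by bisection is standard in learning with membership queries; see, for example, Lowd and Meek (2005). Lemma 1 is Cauchy interpolation. The equations for $\Gamma_{ij}$ in Appendix A have the form of the classical Darboux system (Darboux 1910). Our modules are an instance of generalized modular decomposition (Bui-Xuan et al. 2009). The linear program in Lemma 7 adapts the idea of uncovering hidden Z-matrix structure (Mangasarian 1976; Pang 1979) to a subspace in which the reward direction is unknown.
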